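# The Exact Accuracy of Discrete Integration by Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete integration asks for the total weight of the satisfying assignments of a formula $F$ over $n$ variables. Algorithms that call a SAT or optimization solver have two ways of gaining precision: they can make more calls, or put more copies of $F$ in each call. We determine exactly what these two resources can achieve. With $q$ optimization calls on $k$ copies, the least failure probability of a black-box $(1+\varepsilon)$-approximation is, up to terms that vanish with $n$,

$$1-\max_{c>0}\Pr\left[c\le \Gamma_q\le (1+\varepsilon)^{2k}c\right],$$

where $\Gamma_q$ is a sum of $q$ independent standard exponential variables. For small $k\varepsilon$ and small failure probability $\delta$, it follows that $(2+o(1))\ln(1/\delta)/(k\varepsilon)^2$ calls are necessary and sufficient. The lower bound allows adaptive queries, arbitrary side constraints, negated copies and access to the optimal assignments. It also applies when the number of variables in a query is limited instead of the number of copies. For an NP oracle, we obtain the optimal number of calls up to a constant factor, jointly in all parameters. The proof rests on a log-convexity property of the probability that a random set contains no edge of a hypergraph.

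## 1 Introduction

The weight of a formula $F$ under a weight function $\rho$ is the sum of $\rho$ over the satisfying assignments. Computing it is known as discrete integration, or weighted model counting, and it underlies probabilistic inference and the evaluation of partition functions. The exact problem is #P-hard [16]. One therefore looks for an estimate within a factor $1+\varepsilon$ that fails with probability at most $\delta$.

General algorithms with such guarantees go back to Stockmeyer [15] and combine hashing with an oracle. WISH [7] reduces the problem to optimization. De Colnet and Meel [6] derived a dual algorithm, SWITCH. They showed that for $n$ variables and $p$-bit weights the two reach a constant factor with $\mathcal O(n\log p\log(n/\delta))$ and $\mathcal O(p\log n\log(p/\delta))$ NP calls respectively. They also pointed to two routes to arbitrary precision. Stockmeyer's trick makes few calls, each on about $1/\varepsilon$ copies of $F$. ApproxMC [3] keeps one copy and makes a number of calls proportional to $1/\varepsilon^2$. Both routes are expensive, which raises the question of whether a better one exists.

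Known lower bounds do not answer this question. Those of [15,2,8] concern the factor $\log n$. For yes/no queries of the form $F\wedge\varphi$, which are group tests, communication complexity gives an almost quadratic bound in $1/\varepsilon$ [4]. That method breaks down for two copies, since a single query can then express set disjointness. For $k$ copies and $q$ calls, the argument we know deletes a random $\Theta(\varepsilon)$ fraction of the solutions and observes that the returned solutions probably survive. It gives only $kq=\Omega(1/\varepsilon)$, which leaves room for an algorithm with two copies and about $1/\varepsilon$ calls.

The primary contribution of this paper is the exact trade-off between calls, copies, tolerance and confidence. Consider the algorithm that takes $k$ copies of $F$, runs the Gumbel-max trick on them $q$ times independently, and averages the results. We prove that, as $n$ grows, no black-box algorithm with the same $q$ and $k$ has a smaller failure probability (Theorems 1 and 2). This holds for every $q$, $k$ and $\varepsilon$, with no loss in the constants. In particular, when $k\varepsilon$ and $\delta$ tend to zero, the optimal number of calls is

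$$(2+o(1))\,\frac{\ln(1/\delta)}{(k\varepsilon)^2}.$$

Adaptivity, blocking clauses, auxiliary variables and solution samplers cannot lower this number. The same bound covers queries that evaluate $F$ subexponentially many times, provided they have somewhat fewer than $(k+1)n$ variables.

Another contribution concerns NP calls, the measure used in [6]. We show (Theorem 3) that their optimal number is

$$\Theta\left(\log\frac{n+p}{\varepsilon}+\frac{\log(1/\delta)}{\min\{k\varepsilon,(k\varepsilon)^2\}}\right).$$

We also allow the $i$-th call to use its own number $k_i$ of copies, and show that $\sum_i k_i^2$ must be $\Omega(1/\varepsilon^2)$ in expectation (Theorem 4).

The lower bounds are the new part of this work. The matching algorithms combine known ideas: Stockmeyer's trick, estimation from exponential minima [5,11,1], limited independence [12] and noisy binary search [13]. Like Stockmeyer's lower bound, ours concern algorithms that use $F$ as a black box. Some restriction of this kind is needed for an unconditional result, since no oracle is required if P = NP.

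Section 2 fixes the model. Section 3 develops the framework that gives the main lower bound. Section 4 presents the algorithms and the extensions, whose proofs are in the appendix. Section 5 concludes.

## 2 Preliminaries and Notations

**Weight function.** As in [6], the effective weight $w(\sigma)$ is $\rho(\sigma)$ if $\sigma\models F$ and $0$ otherwise. Non-zero weights are $p$-bit numbers in $[2^{-p},2^p]$. The integral is $W=\sum_{\sigma\in\{0,1\}^n}w(\sigma)$. An algorithm *fails* if its output is outside $[W/(1+\varepsilon),(1+\varepsilon)W]$. It is an *$(\varepsilon,\delta)$-approximation* if it fails with probability at most $\delta$ on every input.

**Optimization queries.** A query assigns to each *candidate* $y\in\{0,1\}^L$ a *score* in $\mathbb R\cup\{-\infty\}$. The score is computed by an arbitrary deterministic procedure that may evaluate $w$ at adaptively chosen points. The *optimization oracle* returns the lexicographically first candidate of maximum score, with all the evaluations made in scoring it. The *NP oracle* only says whether some score is finite.

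SAT and MaxSAT calls, with XOR or pseudo-Boolean side constraints, are optimization queries. So is sampling a candidate in proportion to a non-negative score: divide the scores by independent exponential variables and maximize.

**Order of a query.** We fix an arbitrarily small constant $\gamma\in(0,1/2]$.

**Definition 1.** *A query has order $k\ge1$ if at least one of the following holds:*

- *(a) each score uses at most $k$ evaluations of $w$;*
- *(b) the number of variables satisfies $L\le(1-\gamma)(k+1)n$.*

A formula with $k$ copies of $F$, negated or not, and any number of auxiliary variables satisfies (a).

**Black-box algorithms.** A black-box algorithm is randomized, adaptive and computationally unbounded. It sees $w$ through at most $q$ oracle calls and at most $T$ direct evaluations. No score may use more than $T$ evaluations.

Throughout, $n\to\infty$, $0<\varepsilon\le1$, and the parameters $q,k,p,T,1/\varepsilon,1/\delta$ are $2^{o(n)}$, with $T\ge k$. Hidden constants may depend on $\gamma$.

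**Gamma windows.** Let $\Gamma_q$ be a sum of $q$ independent exponential variables of mean 1. For $h>0$ define

$$\delta_q(h)=1-\max_{c>0}\Pr\left[c\le\Gamma_q\le ce^h\right].$$

The variable $\ln\Gamma_q$ has the log-concave density $e^{qx-e^x}/(q-1)!$. By Stirling's bounds, its maximum lies between $\sqrt q/e$ and $\sqrt q$. Hence $\delta_q$ is $\sqrt q$-Lipschitz.

The best window has the same density at both ends, which gives $c=aq$ with $a=h/(e^h-1)$. Put $\psi(h)=a-1-\ln a$. Then $\psi(h)\sim h^2/8$ as $h\to0$, and $\psi(h)=\Theta(\min\{h,h^2\})$ in general. We check in the appendix that

$$\frac1e\int_{\sqrt{2q\psi(h)}}^\infty e^{-v^2/2}\,dv\;\le\;\delta_q(h)\;\le\;2e^{-q\psi(h)}.\tag{1}$$

**Random solution sets.** The hard inputs are unweighted: $w$ is the indicator of a random set $S\subseteq\{0,1\}^n$. Each point belongs to $S$ independently with probability $1-e^{-\mu}$, where

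$$\mu=\lambda2^{-n},\qquad \lambda\in\Lambda=\left[2^{\gamma n/4},\,2^{\gamma n/2}\right].$$

The size $|S|$ has mean in $[(1-\mu)\lambda,\lambda]$ and variance at most $\lambda$. With $\zeta=2^{-\gamma n/16}$, Chebyshev's inequality gives

$$\Pr\left[\,e^{-\zeta}\lambda\le |S|\le e^{\zeta}\lambda\,\right]\ge1-2^{-\Omega(n)}.\tag{2}$$

We write $U+v$ for $U\cup\{v\}$. The following two facts hold for such a random subset of any finite ground set, and for all $\mu>0$. The first is the Margulis–Russo formula.

$$\frac{d}{d\mu}\mathbb E f(S)=\sum_v\mathbb E\left[f(S+v)-f(S)\right]\quad\text{for every real function } f,\tag{3}$$

$$\Pr[S=U+v]=(e^\mu-1)\Pr[S=U]\ge\mu\Pr[S=U]\quad\text{for }v\notin U.\tag{4}$$

## 3 A Framework for Lower Bounds

On a random solution set, an algorithm for discrete integration estimates $\lambda$. We bound its accuracy in three steps:

1. replace its queries by queries of a simple monotone form;
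2. show that the probability of any transcript, suitably normalized, is log-convex in $\lambda^k$;
3. show that such a likelihood is no more concentrated than a Gamma likelihood.

### 3.1 From optimization queries to list queries

**Definition 2.** *A list query of width $k$ is a finite list of subsets of $\{0,1\}^n$ of size at most $k$, one of which is empty. Its answer is the position of the first set contained in $S$. A list algorithm sees $S$ only through list queries.*

Fix the coins of a list algorithm and consider a possible transcript, complete or partial. Let $K$ be the union of the returned sets. Let $\mathcal H$ consist of the sets $R\setminus K$, where $R$ precedes the returned set in one of the lists. These sets are non-empty because the transcript is possible. The transcript occurs exactly when

$$K\subseteq S\quad\text{and}\quad S\setminus K\text{ contains no member of }\mathcal H.\tag{5}$$

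The second event is decreasing. Under a product measure, an increasing and a decreasing event are negatively correlated [10]. So for every $U$ disjoint from $K$,

$$\Pr[U\subseteq S\mid\text{transcript}]\le\mu^{|U|}.\tag{6}$$

**Lemma 1.** *Every black-box algorithm can be simulated by a list algorithm that replaces each call of order $k$ with one list query of width $k$. For every $\lambda\in\Lambda$, the two executions differ with probability at most $(2q+1)T2^{-\gamma n/2}=2^{-\Omega(n)}$.*

*Proof.* The simulator keeps the set $K$ of points returned so far. It answers a direct evaluation with 1 on $K$ and with 0 elsewhere.

A *run* of a candidate is an execution of its scoring procedure with consistent answers in $\{0,1\}$. Its *true run* is the one whose answers agree with $S$. Call a run *admissible* if it answers 1 on all the points of $K$ that it evaluates, and on at most $k$ other points. Let $R$ be the set of these other points.

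To simulate a call, list the sets $R$ of all admissible runs by decreasing score, breaking ties by the lexicographic order of the candidates. Report the run selected by the list query. If the simulated algorithm ever exceeds its limits, which can happen only after a wrong answer, stop with an arbitrary output.

Two things can go wrong:

- (i) a point answered 0, in a direct evaluation or a reported run, lies in $S$;
- (ii) at some call, the true run of some candidate meets more than $k$ points of $S\setminus K$.

If (ii) does not occur, every true run is on the list and its set is contained in $S$. If (i) does not occur either, the reported run is a true run. It is then the first true run on the list, so it is the oracle's answer.

A point answered 0 is outside the updated set $K$. By (6), event (i) has probability at most $(q+1)T\mu$.

Event (ii) is impossible for a query of type (a). Consider a query of type (b). The run of a candidate up to its $(k+1)$-th point of $S\setminus K$ is determined by the positions of these points among the evaluations. So each candidate gives at most $T^{k+1}$ possible sets of $k+1$ points. By (6) and $\mu\le2^{-(1-\gamma/2)n}$, the probability of (ii) at this call is at most

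$$2^L(T\mu)^{k+1}\le\left(T2^{-\gamma n/2}\right)^{k+1}\le T2^{-\gamma n/2}$$

for large $n$. Adding the bounds proves the lemma. ∎

### 3.2 From list queries to log-convex functions

By (5), a transcript reveals few solutions, but it may exclude exponentially many overlapping sets. The next lemma controls the information in these exclusions, whatever their structure. Its proof is in the spirit of Ginibre's lower bound on the fluctuations of a hard-core gas [9].

Let $\mathcal H$ be a family of non-empty subsets of a finite ground set. Call $U$ *free* if it contains no member of $\mathcal H$. For a free set $U$, let $B(U)$ be the set of *blocked* points, namely those $v$ for which $U+v$ is not free. For $v\in B(U)$, let $\kappa(U,v)$ be the least size of a member of $\mathcal H$ contained in $U+v$.

**Lemma 2.** *The function $g(\mu)=\Pr[S\text{ is free}]$ satisfies*

$$(\ln g)'=-\mathbb E\big[\,|B(S)|\;\big|\;S\text{ free}\big],\qquad \mu(\ln g)''\ge-\mathbb E\Big[\sum_{v\in B(S)}(\kappa(S,v)-1)\;\Big|\;S\text{ free}\Big].\tag{7}$$

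*If all members of $\mathcal H$ have size at most $k$, then $\ln g$ is a convex non-increasing function of $\mu^k$.*

*Proof.* Let $\chi$ be the indicator of being free. By (3), $g'=-\mathbb E[\chi(S)|B(S)|]$, which is the first claim. A second application of (3) gives

$$g''=\sum_{u,v}\mathbb E\left[\chi(S+u+v)-\chi(S+u)-\chi(S+v)+\chi(S)\right].$$

Call an ordered pair $(u,v)$ *critical for $U$* if $U+u$ and $U+v$ are free but $U+u+v$ is not. Let $C(U)$ be the number of such pairs. The bracket equals $1$ if $S$ is free and both points are blocked. It equals $-1$ if the pair is critical, and $0$ otherwise. Hence

$$g''=\mathbb E\left[\chi(S)|B(S)|^2\right]-\mathbb E\,C(S).$$

By Cauchy–Schwarz, the first term is at least $(g')^2/g$. Therefore $(\ln g)''\ge-\mathbb E\,C(S)/g$.

Suppose that $(u,v)$ is critical for $U$, and put $U'=U+u$. Then $u\notin U$, $u\ne v$, the set $U'$ is free, and $v\in B(U')$. Every member of $\mathcal H$ inside $U'+v$ contains both $u$ and $v$. So a given pair $(U',v)$ arises from at most $\kappa(U',v)-1$ choices of $u$. By (4),

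$$\mu\,\mathbb E\,C(S)\le\mathbb E\Big[\chi(S)\sum_{v\in B(S)}(\kappa(S,v)-1)\Big].$$

This proves (7).

If $\kappa\le k$, then (7) gives $\mu(\ln g)''\ge(k-1)(\ln g)'$. So $\mu^{1-k}(\ln g)'$ is non-decreasing and non-positive. Up to a factor $k$, this is the derivative of $\ln g$ with respect to $\mu^k$. ∎

From now on we use the parameter $x=k\ln\lambda$, and we let $\lambda$ take any positive value when writing a likelihood.

**Lemma 3.** *Fix the coins of a list algorithm with at most $q$ queries of width $k$. The probability of each possible transcript $\ell$ has the form*

$$P_\ell(x)=e^{qx}\,G_\ell(e^x),$$

*where $G_\ell$ is positive, non-increasing and log-convex on $(0,\infty)$.*

*Proof.* Let $m=|K|\le kq$. By (5), the probability is $(1-e^{-\mu})^m g(\mu)$, where $g$ is the function of Lemma 2 on the ground set $\{0,1\}^n\setminus K$. Dividing by $\mu^{kq}$ gives

$$\mu^{m-kq}\cdot\left(\frac{1-e^{-\mu}}{\mu}\right)^m\cdot g(\mu).$$

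We claim that each factor is non-increasing and log-convex in $t=\mu^k$. The first is a non-positive power of $t$, and the third is covered by Lemma 2. The function $(1-e^{-\mu})/\mu=\int_0^1e^{-s\mu}ds$ is non-increasing and log-convex in $\mu$. It keeps both properties under the concave increasing substitution $\mu=t^{1/k}$. Finally, $t$ is a constant multiple of $e^x$. ∎

### 3.3 From log-convex functions to Gamma windows

The borderline case of Lemma 3 is $G(t)=e^{-st}$. This is the likelihood of $q$ exponential samples of rate $t$ and sum $s$. We now show that it is the most concentrated case. The statement is local because $\lambda$ is confined to $\Lambda$.

**Lemma 4.** *Let $f(x)=e^{qx}G(e^x)$ with $G$ positive, non-increasing and log-convex. Let $I$ be an interval of length $h$, let $r\ge6$ be an integer, and let $I^+$ be $I$ extended by $r^2h$ on each side. Then*

$$\int_{I^+\setminus I}f\;\ge\;\left(1-\frac1r\right)\delta_q(h)\int_{I^+}f.$$

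*Proof.* Replace $\ln G$ by the affine function that agrees with it at the two points $e^x$, where $x$ is an endpoint of $I$. By convexity, this raises $f$ on $I$ and lowers it elsewhere. The ratio of the two integrals can only decrease. So we may assume that $f(x)=e^{qx-se^x}$ with $s\ge0$.

Let $m_j=\int_{I+jh}f$ for $j\in\mathbb Z$. This sequence is log-concave, since it samples the convolution of two log-concave functions.

Suppose that $m_1+\dots+m_{r^2}\ge rm_0$, or that the same holds for the negative indices. Then the ratio is at least $r/(r+1)$ and we are done. This covers $s=0$, for which $f$ is increasing.

Otherwise some $j\in\{1,\dots,2r\}$ has $m_j\le m_0/2$. By log-concavity, $m_{i+j}\le m_i/2$ for all $i\ge0$. As $j\lfloor r/2\rfloor\le r^2$,

$$\sum_{i>r^2}m_i\le2^{-\lfloor r/2\rfloor}\sum_{i\ge1}m_i\le\frac1r\sum_{i\ge1}m_i.$$

The same argument applies to the negative indices. Hence $\int_{I^+\setminus I}f\ge(1-1/r)\int_{\mathbb R\setminus I}f$. Now $f$ is proportional to a translate of the density of $\ln\Gamma_q$, so $\int_{\mathbb R\setminus I}f\ge\delta_q(h)\int_{\mathbb R}f$. ∎

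### 3.4 On the limitations of all estimates

It remains to average over a flat prior on $\ln\lambda$, as is usual for a scale parameter.

**Theorem 1.** *Let $h=2k\ln(1+\varepsilon)$. Every black-box algorithm that makes at most $q$ optimization calls of order $k$ fails on some unweighted input with probability at least*

$$\left(1-\mathcal O(n^{-1/3})\right)\delta_q(h)-2^{-\Omega(n)}.$$

*Proof.* Let $\delta_0$ be the largest failure probability on an unweighted input, and pass to the list algorithm of Lemma 1. The set $J=\{k\ln\lambda:\lambda\in\Lambda\}$ is an interval of length $\Theta(kn)$. Put $h'=h+2k\zeta$ and $r=\lceil n^{1/3}\rceil$.

For fixed coins and a transcript $\ell$ with output $\widehat W>0$, let $I_\ell$ be the closed interval of length $h'$ centered at $k\ln\widehat W$. Say that the algorithm *hits* $x$ if its output is positive and $x\in I_\ell$. By Lemma 1 and (2), for every $x\in J$ it misses $x$ with probability at most $\delta_1=\min\{1,\delta_0+2^{-\Omega(n)}\}$.

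Call $\ell$ *inner* if $I_\ell^+\subseteq J$. With expectations taken over the coins, define

$$\mathrm{In}=\mathbb E\sum_{\ell\text{ inner}}\int_{I_\ell}P_\ell(x)\,dx,\qquad \mathrm{Out}=\mathbb E\sum_{\ell\text{ inner}}\int_{I_\ell^+\setminus I_\ell}P_\ell(x)\,dx.$$

The second quantity counts only misses at points of $J$, so $\mathrm{Out}\le\delta_1|J|$.

If $x\in J$ is at distance at least $(r^2+1)h'$ from both ends of $J$, then every transcript that hits $x$ is inner. Hence

$$\mathrm{In}\ge(1-\delta_1)(1-\beta)|J|,\qquad\text{where }\beta=\frac{2(r^2+1)h'}{|J|}=\mathcal O(n^{-1/3}).$$

Put $\alpha=(1-1/r)\delta_q(h')$. Lemmas 3 and 4 give $\mathrm{Out}\ge\alpha(\mathrm{In}+\mathrm{Out})$. It follows that $(1-\alpha)\delta_1\ge\alpha(1-\delta_1)(1-\beta)$, and so

$$\delta_1\ge\alpha\delta_1+\alpha(1-\delta_1)(1-\beta)\ge\alpha(1-\beta).$$

Finally, $\delta_q(h')\ge\delta_q(h)-2k\zeta\sqrt q=\delta_q(h)-2^{-\Omega(n)}$. ∎

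## 4 Algorithms

We now match Theorem 1, first with an optimization oracle and then, up to a constant factor and the cost of a binary search, with an NP oracle. In both algorithms the candidates are the tuples $y=(\sigma_1,\dots,\sigma_k)$. Their weights $w_k(y)=w(\sigma_1)\cdots w(\sigma_k)$ sum to $W^k$. Every query has $kn$ variables and $k$ evaluations of $w$.

### 4.1 Discrete integration by optimization

If the $\xi(y)$ are independent standard exponential variables, then $M=\min_y\xi(y)/w_k(y)$ is exponential with rate $W^k$. As in min-wise hashing [12], limited independence nearly reproduces this law.

**Lemma 5.** *For $0<\eta<1$, one can sample a circuit $\xi:\{0,1\}^{kn}\to\mathbb Q_{>0}$ in time polynomial in $k$, $n$ and $\log(1/\eta)$, such that for all $w$ with $W>0$ and all $s\ge0$,*

$$\left|\Pr[W^kM>s]-e^{-s}\right|\le\eta.$$

The algorithm adds $q$ such minima and rescales the sum to use the best Gamma window.

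**Algorithm 1** Integrate$(F,\rho,\varepsilon,k,q)$

1. $h\leftarrow2k\ln(1+\varepsilon)$ and $c\leftarrow qh/(e^h-1)$
2. **for all** $1\le i\le q$ **do**
   - Sample $\xi$ as in Lemma 5, with $\eta=2^{-n}/q$
   - Call the oracle with the score $w_k(y)/\xi(y)$
   - If the best score is $0$, **return** $0$; otherwise let $M_i$ be its reciprocal
3. **return** $\left(ce^{h/2}/(M_1+\dots+M_q)\right)^{1/k}$

**Theorem 2.** *Algorithm 1 makes at most $q$ non-adaptive optimization calls of order $k$. It runs in time polynomial in $q$, $k$ and the input size, and fails with probability at most $\delta_q(h)+\mathcal O(2^{-n})$.*

Theorems 1 and 2 identify the optimal failure probability. Inverting (1) gives the optimal number of calls.

**Corollary 1.** *For $\delta\le1/4$, the least number of optimization calls of order $k$ in a black-box $(\varepsilon,\delta)$-approximation is*

$$\Theta\left(1+\frac{\log(1/\delta)}{\min\{k\varepsilon,(k\varepsilon)^2\}}\right).$$

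*If $k\varepsilon\to0$ and $\delta\to0$, it is $(2+o(1))\ln(1/\delta)/(k\varepsilon)^2$.*

### 4.2 Discrete integration by decision

An NP oracle can decide whether $M\le s$. With a fresh $\xi$, the answer is a coin of bias almost exactly $1-e^{-sW^k}$. A binary search that tolerates errors finds the right scale for $s$. If more precision is needed, repeated tosses at that scale provide it.

**Theorem 3.** *For $\delta\le1/4$, the least number of NP calls of order $k$ in a black-box $(\varepsilon,\delta)$-approximation is*

$$\Theta\left(\log\frac{n+p}{\varepsilon}+\frac{\log(1/\delta)}{\min\{k\varepsilon,(k\varepsilon)^2\}}\right).$$

*The upper bound is attained in time polynomial in $k$, $1/\varepsilon$, $\log(1/\delta)$ and the input size.*

The bound is symmetric in $n$ and $p$. The queries that attain it compare a weight with a hash value, so they are more general than the threshold and XOR queries of WISH and SWITCH. The lower bound applies to both kinds.

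### 4.3 On the extension to queries of different orders

An algorithm might mix a few large queries with many small ones, and choose their sizes as it goes. The finer inequality (7) handles this case. It shows that a call of order $k$ contributes, on average over the execution, at most about $k^2$ to the Fisher information on $\ln\lambda$. This is an analogue, for optimization queries, of the square-root bound for decision trees of O'Donnell and Servedio [14].

**Theorem 4.** *Consider a black-box $(\varepsilon,1/4)$-approximation whose $i$-th optimization call has an adaptively chosen order $k_i\le k$. For large $n$, there is an unweighted input on which*

$$\mathbb E\sum_ik_i^2\ge\frac1{10\,\varepsilon^2}.$$

Suppose that the cost of a call grows at least quadratically with its order. Then, at constant confidence, using copies saves at most a constant factor over Algorithm 1 with $k=1$.

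## 5 Conclusion

We have determined the accuracy that black-box discrete integration can reach with a given number of optimization calls of a given size. Stockmeyer's trick and the $1/\varepsilon^2$ calls of ApproxMC are the two ends of one trade-off, and no adaptive strategy improves on any point of it. The reason is that every transcript has a likelihood at least as spread out as that of $q$ exponential samples of rate $\lambda^k$.

A better dependence on $\varepsilon$ must therefore use the structure of the formula or a stronger oracle. Two questions about constants remain open. We do not know the exact optimum for a yes/no oracle, nor how close to $\delta_q(h)$ one can get when the only hash constraints are XORs.

## Appendix

### A.1 Proof of inequality (1)

Write $\psi=\psi(h)$. The function $z-1-\ln z$ takes the value $\psi$ at both $z=a<1$ and $z=ae^h>1$. Chernoff's bound on the two tails of $\Gamma_q$ gives the upper bound.

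Let $f$ be the density of $\ln\Gamma_q$ and let $x_0=\ln(aq)$. Then $f(x_0)=e^{-q\psi}\max f\ge e^{-q\psi}\sqrt q/e$. For $z\ge0$, using $(1-a)^2\le2\psi$,

$$\ln\frac{f(x_0-z)}{f(x_0)}=-qz+aq(1-e^{-z})\ge-q(1-a)z-\frac{qz^2}2\ge-q\sqrt{2\psi}\,z-\frac{qz^2}2.$$

Integrate over $z\ge0$ and substitute $v=\sqrt{2q\psi}+z\sqrt q$. This gives the lower bound. ∎

### A.2 Proof of Lemma 5

Let $b=kn+\lceil\log_2(8/\eta)\rceil$, and view the candidates as distinct elements of $\mathbb F_{2^b}$. The values of a random polynomial of degree less than $d$ at these elements are uniform and $d$-wise independent. Map the $2^b$ possible values to positive rational approximations of equally spaced quantiles of the exponential law. This defines $\xi(y)$, with a distribution function within $2^{1-b}$ of the exponential one.

Let $A_y$ be the event $\xi(y)\le s\,w_k(y)/W^k$. We have $W^kM>s$ exactly when none of these events occurs. Their probabilities sum to at most $s+1$. If they were fully independent, none would occur with a probability within $2^{kn+1-b}\le\eta/4$ of $e^{-s}$.

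By the Bonferroni inequalities, this ideal probability and the actual one both lie between the inclusion–exclusion sums of orders $d-1$ and $d$. These sums differ by at most $(s+1)^d/d!$. For a suitable $d=\mathcal O(\log(2/\eta))$, the difference is at most $\eta/4$ whenever $s\le s_0=\ln(2/\eta)$.

So the error is at most $\eta/2$ for $s\le s_0$. For $s>s_0$, monotonicity puts both $\Pr[W^kM>s]$ and $e^{-s}$ in $[0,\eta]$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The algorithm is always correct if $W=0$. Otherwise it is correct exactly when $W^k\sum_iM_i\in[c,ce^h]$. Replace the independent variables $W^kM_i$, one at a time, by standard exponential variables. By Lemma 5, each replacement changes the probability of this interval by at most $2\eta$. After all replacements the probability is $1-\delta_q(h)$.

The density of $\ln\Gamma_q$ is at most $\sqrt q$. So computing the output to $\mathcal O(n+\log(kq))$ significant bits adds only $\mathcal O(2^{-n})$ to the failure probability. This proves Theorem 2.

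Recall that $1/\delta=2^{o(n)}$. By Theorems 1 and 2, the condition $\delta_q(h)\le(1+o(1))\delta$ is necessary for an $(\varepsilon,\delta)$-approximation, and $\delta_q(h)\le\delta/2$ is sufficient.

The left side of (1) exceeds $0.46$ when $q\psi(h)=0$. Its logarithm is $-(1+o(1))q\psi(h)$ when $q\psi(h)\to\infty$. Hence the required value of $q\psi(h)$ is $\Theta(\ln(1/\delta))$ for $\delta\le1/4$, and it is $(1+o(1))\ln(1/\delta)$ when $\delta\to0$. Finally, $h=\Theta(k\varepsilon)$, and $\psi(h)\sim(k\varepsilon)^2/2$ when $k\varepsilon\to0$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** One call detects $W=0$, so assume $W>0$. A *test at $s$* asks whether $M\le s$, for a fresh $\xi$ with $\eta=2^{-n}$. We make $2^{o(n)}$ tests. At a cost of $o(\delta)$ in failure probability, we may therefore treat each as a coin of bias exactly $1-e^{-sW^k}$.

Let $D=\max\{32,\frac k2\ln(1+\varepsilon)\}$, and let $j$ be an integer nearest to $-k\ln W/D$. It lies in a known range of $N=\mathcal O((n+p)/\varepsilon)$ integers. Interpret a positive test at $e^{iD}$ as the assertion $j\le i$, and a negative one as $j\ge i$. A test makes a false assertion with probability at most $e^{-D/2}$.

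Give each of the $N$ integers mass 1, and perform $Q\ge10\log_2N$ rounds. In each round, take a median $i$ of the current masses and test at $e^{(i-1)D}$ and $e^{(i+1)D}$.

- If the first test is positive, halve the masses of all integers $\ge i$.
- Otherwise, if the second is negative, halve the masses of all integers $\le i$.
- Otherwise, record a vote for $i$.

Call a round *bad* if it contains a false assertion. The probability of at least $Q/10$ bad rounds is at most $2^Q(2e^{-D/2})^{Q/10}\le e^{-DQ/40}$. This is at most $\delta/3$ for some $Q=\mathcal O(\log N+\log(1/\delta)/D)$.

Suppose that fewer rounds are bad. The mass of $j$ is halved only in bad rounds. Each of the $Q'$ rounds without a vote multiplies the total mass by at most $3/4$. So $N(3/4)^{Q'}\ge2^{-Q/10}$, which gives $Q'<Q/2$.

There are thus more than $Q/2$ votes, and every vote from a round that is not bad is within 1 of $j$. The median vote therefore determines $k\ln W$ within $3D/2$.

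If $D=\frac k2\ln(1+\varepsilon)$, this is accurate enough. Otherwise $k\varepsilon=\mathcal O(1)$, and we know an $s$ for which $z=sW^k$ lies in $[e^{-96},1]$. On this range, an additive $c_0k\varepsilon$ estimate of $1-e^{-z}$ determines $\ln z$ within $k\ln(1+\varepsilon)$, for a small absolute constant $c_0$. By Hoeffding's inequality, $\mathcal O(\log(1/\delta)/(k\varepsilon)^2)$ further tests at $s$ give such an estimate with probability at least $1-\delta/3$.

**Lower bound.** The second term follows from Corollary 1, since the optimization oracle can simulate the NP oracle. For the first term we may assume $q\le n/4$, because $\log((n+p)/\varepsilon)=o(n)$.

Consider two families of inputs. In the first, the input is a uniformly random unweighted set whose size is one of $\Omega(n/\varepsilon)$ values in $[2^{n/4},2^{n/2}]$. In the second, it is a single uniformly random point whose weight is one of $\Omega(p)$ powers of 8. In each family, the possible values of $W$ are equally likely and have pairwise ratios above $(1+\varepsilon)^2$.

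Fix the coins and answer all direct evaluations with 0. The resulting decision tree has at most $2^q$ outputs and evaluates at most $2^qT$ points. With probability $1-o(1)$ the support of the input avoids all these points, and the execution then follows this tree. Each output is correct for at most one value of $W$. Success with probability $3/4$ thus requires $2^q=\Omega(\max\{n/\varepsilon,p\})$. ∎

### A.5 Proof of Theorem 4

Suppose that $\mathbb E\sum_ik_i^2\le V$ on every unweighted input, and pass to the list algorithm of Lemma 1. The sum never exceeds $qk^2=2^{o(n)}$. So its expectation for the list algorithm is at most $V+o(1)$, for all $\lambda\in\Lambda$.

Fix the coins and put $\theta=\ln\mu$. The transcript probabilities sum to 1, so the Fisher information is

$$\mathcal I=\sum_\ell P_\ell\,(\partial_\theta\ln P_\ell)^2=-\sum_\ell P_\ell\,\partial_\theta^2\ln P_\ell.$$

Recall that $P_\ell=(1-e^{-\mu})^{|K|}g(\mu)$. We have $-\partial_\theta^2\ln(1-e^{-\mu})\le\mu/2$ and $\partial_\theta^2\ln g=\mu(\ln g)'+\mu^2(\ln g)''$. Thus (7) gives

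$$\mathcal I\le\frac\mu2\,\mathbb E|K|+\mu\,\mathbb E\sum_{v\in B(S\setminus K)}\kappa(S\setminus K,v),$$

where $K$, $B$ and $\kappa$ refer to the transcript on $S$.

Let $v$ be a blocked point. Then $v\notin S$, and the transcripts on $S$ and $S+v$ differ. Let $i$ be the first call at which they differ. On $S+v$, this call returns a set $R_i$ that contains $v$ and precedes the set returned on $S$. So $R_i\setminus K\in\mathcal H$, and $\kappa(S\setminus K,v)\le k_i$.

Charge the pair $(S,v)$ to the point $v\in R_i$ in the execution on $S+v$. By (4), the second term above is at most $\mathbb E\sum_ik_i|R_i|$. Since $|R_i|\le k_i$ and $|K|\le\sum_ik_i$,

$$\mathcal I\le(1+\mu)\,\mathbb E\sum_ik_i^2.$$

By Cauchy–Schwarz, the probability of any event of the transcript has $\theta$-derivative at most $\frac12\sqrt{\mathcal I}$. Averaging over the coins with Jensen's inequality bounds this derivative by $\frac12\sqrt{(1+o(1))(V+o(1))}$.

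Let $\lambda_0=2^{\gamma n/4}$, and consider the event that the output exceeds $(1+\varepsilon)^{3/2}\lambda_0$. By (2) and $\zeta=o(\varepsilon)$, its probability is at most $1/4+o(1)$ at $\lambda_0$ and at least $3/4-o(1)$ at $(1+\varepsilon)^3\lambda_0$. These two parameters are at most $3\varepsilon$ apart in $\theta$. Hence $V\ge(1-o(1))/(9\varepsilon^2)$, which exceeds $1/(10\varepsilon^2)$ for large $n$. ∎
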